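# How Wide Must a Graph Neural Network Be to Match Graph Neural Tangent Kernel Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Song and Sun [QSS23] studied when a graph neural network (GNN) with one ReLU layer, trained by gradient descent, predicts within $\epsilon$ of Graph Neural Tangent Kernel (GNTK) regression. We determine the worst-case width needed for this equivalence up to a universal constant. Consider $n$ training graphs on $N$ nodes, with aggregated features of dimension $d$ and norm at most $R$, and smallest kernel eigenvalue $\Lambda_0$. Put $L=nN^2R^2/\Lambda_0$. For failure probability $\delta$, the optimal width is
$$\Theta\big(\min\{d,nN,L\}\cdot L^5\cdot\epsilon^{-4}\cdot\log(1/\delta)\big).$$
The earlier bound had tenth powers of $n$ and $1/\Lambda_0$ and the sixth power of $1/\epsilon$. Our upper bound holds for discrete gradient descent at all iterations, and it allows a singular kernel matrix. Our lower bound holds for every output multiplier and every training length. It also shows that the correct exponent of $N$ is $10$, rather than the previously stated $2$.

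## 1 Introduction

The Neural Tangent Kernel [JGH18] describes the training of a very wide network by a kernel method. Du et al. [DHS+19] introduced its analogue for graphs, the GNTK. To transfer a conclusion about this kernel to an actual network, one must know how wide the network has to be.

Qin, Song and Sun [QSS23] considered a GNN with one aggregation step, one ReLU layer and a sum readout. Their main theorem states that width
$$\widetilde O\big(N^2\,d\,n^{10}\,\Lambda_0^{-10}\,\epsilon^{-6}\big)\tag{1}$$
suffices for the trained network and GNTK regression to agree within $\epsilon$ on a given test graph. It assumes a positive definite kernel matrix and comes with no lower bound. This leaves the following question.

> *What is the smallest width at which training a GNN is equivalent to solving GNTK regression?*

We answer it for the same architecture, initialization and loss. The proof of (1) treats kernel values as bounded by $1$, so the natural scale for comparison is $NR=1$. At this scale our width is at most
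$$O\big(\min\{d,nN\}\,n^5\,\Lambda_0^{-5}\,\epsilon^{-4}\log(1/\delta)\big).$$

Our contributions are as follows.

- **A smaller width under weaker assumptions** (Theorem 4.1). We analyze discrete gradient descent directly and remove positive definiteness. One version of the theorem covers all test graphs simultaneously.
- **A matching lower bound** (Theorem 4.2). The conditions on the width, the multiplier and the training length are all necessary up to universal constants.
- **The correct dependence on graph size.** With all other parameters fixed, width $\Theta(N^{10})$ is necessary and sufficient. Thus the factor $N^2$ in (1) cannot hold for unnormalized sums.
- **A smaller width for node-level regression** (Corollary 4.5).

## 2 Related Work

**Equivalence of training and kernel regression.** Arora et al. [ADH+19] proved a non-asymptotic equivalence for fully connected networks, using a small multiplier to suppress the initial output. Lee et al. [LSS+20] obtained width $\widetilde O(dn^{10}\Lambda_0^{-10}\epsilon^{-6})$ for two-layer networks, and [QSS23] adapted their argument to graphs. Kuzborskij and Szepesvári [KS22] compare discrete gradient descent with the kernel method uniformly over inputs. They use a paired initialization, and their bound requires a width of degree eight in $n/\Lambda_0$. Other uniform comparisons appear in [LXCL23] and, for deep networks, in [ZWL+26].

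**Convergence and lower bounds.** Counting the neurons that can change sign is a technique from [DZPS19, SY19]. Averaging the Jacobian over a gradient step appears in [OS20]. We use both. Munteanu et al. [MOSW22] study worst-case widths for training two-layer networks. Boix-Adserà and Littwin [BL23] give tight linearization bounds for smooth models in the lazy regime of [COB19]. Their results exclude ReLU, but the square-root gain in our Lemma B.2 is of the same kind as their semigroup estimates. We know of no earlier matching width bounds for test predictions in the present model.

**Graph neural tangent kernels.** The kernel is due to [DHS+19], and its limit on large graphs is studied in [KR23]. The work closest to ours is [QSS23]. We follow it in using kernel gradient descent as an intermediate process.

## 3 Graph Neural Tangent Kernel

The training set consists of graphs $G_1,\dots,G_n$ with labels $Y\in\mathbb R^n$. Every graph has $N$ nodes; smaller graphs are padded with zero features. The letters $c,C$ denote positive universal constants, which may change from line to line.

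### 3.1 Graph Neural Network

Let $x_{G,l}\in\mathbb R^d$ be the sum of the features of the neighbors of node $l$ in $G$. As in the appendix of [QSS23], we assume $\|x_{G,l}\|\le R$ for training and test graphs. Let $\sigma(z)=\max\{z,0\}$, with $\sigma'(0)=1/2$, and put
$$\phi_G(w)=\sum_l\sigma(w^\top x_{G,l}),\qquad g_G(w)=\sum_l\sigma'(w^\top x_{G,l})\,x_{G,l}.$$

**Definition 3.1 (Training the GNN).** For $r\in[m]$, draw independent $w_r(0)\sim\mathcal N(0,I_d)$ and uniform signs $a_r$. Given a multiplier $\kappa>0$, the predictor at iteration $t$ is
$$u_t(G)=\frac{\kappa}{\sqrt m}\sum_{r=1}^m a_r\,\phi_G(w_r(t)).$$
Gradient descent on the squared loss, with step size $\eta>0$, is
$$w_r(t+1)=w_r(t)+\frac{\eta\kappa a_r}{\sqrt m}\sum_{i=1}^n\big(Y_i-u_t(G_i)\big)\,g_{G_i}(w_r(t)).$$

### 3.2 Graph Neural Tangent Kernel

**Definition 3.2 (GNTK regression).** Let $\mathsf K(G,G')=\mathbb E_{w\sim\mathcal N(0,I_d)}[g_G(w)^\top g_{G'}(w)]$ and $H_{ij}=\mathsf K(G_i,G_j)$. With $H^+$ the pseudoinverse, the regression predictor is
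$$u^*(G)=\sum_i\mathsf K(G,G_i)(H^+Y)_i.$$
Iterative GNTK regression starts from $\bar u_0=0$ and sets
$$\bar u_{t+1}(G)=\bar u_t(G)+\eta\kappa^2\sum_i\mathsf K(G,G_i)\big(Y_i-\bar u_t(G_i)\big).$$

We assume $H\neq0$ and write $\Lambda_0$ for its smallest *nonzero* eigenvalue. Singular matrices arise naturally here. For example, $H$ is singular whenever there are more training graphs than distinct aggregated features.

### 3.3 Notations for Node-Level Regression

In node-level regression, $n\le N$ nodes of one graph are labeled and there is no readout. Each example is a single aggregated feature of norm at most $R$. This describes both the transductive and the inductive setting. We write $\Lambda_{0,\mathrm{node}}$ for the smallest nonzero eigenvalue of the resulting kernel matrix.

## 4 Equivalence between GNTK and Finite-Width GNN

### 4.1 Equivalence result for graph-level regression

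Throughout, let
$$S=NR,\qquad L=\frac{nS^2}{\Lambda_0},\qquad D=\min\{d,\,nN,\,L\},\qquad \ell=\log(1/\delta).$$
Since $\|H\|\le\operatorname{tr}H\le nS^2$, we have $L\ge1$.

**Theorem 4.1 (Equivalence).** *Given*

- *training graphs and labels with $Y^\top H^+Y\le n/\Lambda_0$, which holds whenever $\|Y\|\le\sqrt n$,*
- *a test graph $G$ and parameters $\epsilon,\delta\in(0,1/10]$,*

*suppose that*
$$\kappa S\le\frac{c\,\epsilon}{\sqrt{D\ell}},\qquad \kappa S\sqrt m\ge\frac{C L^{5/2}}{\epsilon},\qquad \eta\kappa^2\|H\|\le1.$$
*Then, with probability at least $1-\delta$,*

- *$|u_t(G)-\bar u_t(G)|\le\epsilon/2$ for all $t\ge0$;*
- *$|u_T(G)-u^*(G)|\le\epsilon$ for all $T$ with $\eta\kappa^2\Lambda_0T\ge\log(2\sqrt L/\epsilon)$.*

*In particular, width $O(D\ell L^5/\epsilon^4)$ suffices. If $D\ell$ is replaced by $d+D\ell$, the conclusions hold for all test graphs simultaneously.*

**Theorem 4.2 (Optimality).** *Given*

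- *$n\ge3$, $N\ge2$, $d\ge n+2$ and $R>0$,*
- *$0<\Lambda_0\le cS^2$, $0<\epsilon\le c$ and $0<\delta\le1/10$,*

*let $\kappa$, $m$, $T$ and $\eta\le1/(\kappa^2nS^2)$ be chosen in any way from these parameters. Suppose that*
$$\Pr\big[|u_T(G)-u^*(G)|\le\epsilon\big]\ge1-\delta\tag{2}$$
*for every test graph $G$ and every training set with $\lambda_{\min}(H)=\Lambda_0$ and labels in $[-1,1]$. Then*
$$\kappa S\le\frac{C\epsilon}{\sqrt{D\ell}},\qquad \kappa S\sqrt m\ge\frac{cL^{5/2}}{\epsilon},\qquad \eta\kappa^2\Lambda_0T\ge c\log\frac L\epsilon .$$
*In particular, $m=\Omega(D\ell L^5/\epsilon^4)$. If the guarantee holds for all test graphs simultaneously, $D\ell$ may be replaced by $d+D\ell$.*

**Remark 4.3 (The number of nodes).** Fix $n=3$, $d=5$, $R=\Lambda_0=1$ and small $\epsilon,\delta$. Theorem 4.2 gives $m=\Omega(N^{10})$, however small the step size is. Raw and aggregated features coincide in our examples, so it does not matter which of them $R$ bounds. Hence (1) fails for large $N$ as a statement about gradient descent. Its proof uses the bound $1$ for kernel values that can be of order $N^2R^2$.

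**Remark 4.4 (Low dimension).** If singular matrices are admitted, as in Theorem 4.1, the lower bound also holds for $5\le d<n+2$. Let $n_0=d-2$ and $k=\lfloor n/n_0\rfloor$. Repeat each graph of a training set of size $n_0$ exactly $k$ times, and fill up with zero graphs labeled $0$. This multiplies the nonzero eigenvalues and the effective step size by $k$. Theorem 4.2 therefore applies to $(n_0,\Lambda_0/k,k\eta)$, which changes $L$ and $D$ by factors of at most $2$.

### 4.2 Equivalence result for node-level regression

**Corollary 4.5.** *For node-level regression with $\|Y\|\le\sqrt n$, the conclusions of Theorem 4.1 hold at a given test node with width*
$$O\big(\min\{d,n\}\,(nR^2/\Lambda_{0,\mathrm{node}})^5\,\epsilon^{-4}\log(1/\delta)\big).$$

This is Theorem 4.1 applied to examples consisting of one vector. For $R=1$, the corresponding bound in [QSS23] is $\widetilde O(dN^{10}\Lambda_{0,\mathrm{node}}^{-10}\epsilon^{-6})$.

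## 5 Overview of Techniques

**High-level approach.** Normalize $S=1$ and put $\rho=1/(\kappa\sqrt m)$. The prediction error has two parts. The random initial function contributes $\kappa\sqrt{D\ell}$, and the movement of the weights contributes $\rho L^{5/2}$. Decreasing $\kappa$ reduces the first part and increases the second. Requiring both to be $O(\epsilon)$ gives the stated width.

**Kernel perturbation.** Each neuron moves by $O(\rho L)$, and the normalized kernel changes by the same order. The accumulated error on the training set is then $O(\rho L^2)$. Passing to a test graph costs only $\sqrt L$, because the test kernel vector is bounded in the inverse kernel norm.

**Initialization perturbation.** We split the features into their mean and a centered part. Homogeneity of ReLU bounds the contribution of the mean and produces the factor $D$. The Maurey–Pisier inequality compares the centered part with a Gaussian vector whose covariance is the GNTK itself. A decomposition into nested spectral projections handles all iterations without a logarithmic loss.

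**Lower bound.** In the main example, each graph has one large feature and one small private feature. The large features of the two classes form an angle of order $1/L$. Only neurons in a thin wedge distinguish them efficiently, and training pushes some of these neurons out of the wedge. The private features make up for the loss. A test graph aligned with the private features magnifies this compensation by $\sqrt L$. The example therefore attains each factor in the upper bound.

## 6 Conclusion

For the graph-level model of [QSS23], we have determined the worst-case width, multiplier and training length up to universal constants. The lower bound concerns this model and its independent initialization. It does not cover paired initializations or deeper networks. Our main example uses two different features per graph, so the optimal node-level width remains open.

# Appendix

**Roadmap.** Section A collects probability tools. Section B proves Theorem 4.1, and Section C proves Theorem 4.2.

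## A Notations and Probability Tools

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. The standard basis vectors are $e_i$, and $w^{(i)}=w^\top e_i$. A single vector $x$ is identified with the input $\{x\}$. By rotation invariance,
$$\mathsf K(x,x')=x^\top x'\,\frac{\pi-\angle(x,x')}{2\pi}.\tag{3}$$

**Lemma A.1 (Markov, Minkowski and Hoeffding).** *Let $q\ge2$ and $\delta\le1/10$.*

1. *$\Pr[|X|>e^2\|X\|_{L^\ell}]\le\delta^2\le\delta/10$.*
2. *$\|(\frac1n\sum_iX_i^2)^{1/2}\|_{L^q}\le\max_i\|X_i\|_{L^q}$.*
3. *Independent centered variables with subgaussian norm $O(1)$ satisfy $\|m^{-1/2}\sum_{r\le m}X_r\|_{L^q}\le C\sqrt q$.*

**Lemma A.2 (Uniform bounds; [Ver18, Theorems 8.1.6, 8.3.23 and 2.9.1]).** *Let $q\ge2$.*

1. *Let $\mathcal T\ni0$ be a subset of a Euclidean unit ball with $\varepsilon$-covering numbers at most $(C/\varepsilon)^p$ for $\varepsilon\le1$. Suppose a centered process has $X_0=0$ and increments $X_x-X_{x'}$ of subgaussian norm $O(\|x-x'\|)$. Then $\|\sup_{\mathcal T}|X_x|\|_{L^q}\le C\sqrt{p+q}$.*
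2. *For $m$ i.i.d. points in $\mathbb R^d$, the largest difference between empirical and true probability, over intersections of two open or closed affine half-spaces, has $L^q$ norm at most $C\sqrt{(d+q)/m}$.*

**Lemma A.3 (Maurey–Pisier; [Pis86, Theorem 2.2]).** *Let $F$ be a Lipschitz map between Euclidean spaces, let $\Psi$ be convex, and let $W,W'$ be independent standard Gaussian vectors. Then*
$$\mathbb E\,\Psi\big(F(W)-\mathbb EF(W)\big)\le\mathbb E\,\Psi\big(\tfrac\pi2F'(W)W'\big).$$

**Lemma A.4 (Lower tail bound).** *Let $X_r$ be i.i.d. and symmetric, with $0<\|X_1\|_{L^3}\le C\|X_1\|_{L^2}$. There is a constant $m_0$ such that, for $m\ge m_0$ and $\delta\le1/10$,*
$$\Pr\Big[\big|m^{-1/2}\textstyle\sum_{r\le m}X_r\big|\ge c\|X_1\|_{L^2}\sqrt{\min\{m,\ell\}}\Big]\ge2\delta.$$

*Proof.* Normalize $\|X_1\|_{L^2}=1$. Split the indices into $k=\min\{\lfloor m/m_0\rfloor,\lfloor\log_3(1/\delta)\rfloor\}$ blocks, each of size at least $\max\{m_0,m/(2k)\}$. For large $m_0$, the Berry–Esseen theorem shows that each block sum exceeds $\frac14\sqrt{m/(2k)}$ with probability at least $1/3$. All blocks do so with probability at least $3^{-k}\ge\delta$. Symmetry gives the same bound for the negative tail. ∎

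## B Equivalence Results

### B.1 Definitions

Dividing all features by $S$ and multiplying $\kappa$ by $S$ leaves all weights and predictions unchanged. From now on we assume $S=1$. An *input* is a finite family of vectors whose norms sum to at most $1$.

Put $\rho=1/(\kappa\sqrt m)$, $h=\eta\kappa^2n$, $y=Y/\sqrt n$ and $K=H/n$. Let $\phi(w)$ and $\mathbf u_t$ have entries $\phi_{G_i}(w)/\sqrt n$ and $u_t(G_i)/\sqrt n$. Let $J(w)$ have rows $g_{G_i}(w)^\top/\sqrt n$. Then $\|J(w)\|\le1$ and $K=\mathbb E[JJ^\top]$. Define
$$k(G)=\mathbb E[J(w)g_G(w)],\qquad z_t=y-\mathbf u_t,\qquad F_t=h\sum_{j<t}(I-hK)^j.$$
In this notation,
$$w_r(t+1)=w_r(t)+\rho h\,a_rJ(w_r(t))^\top z_t,\qquad \bar u_t(G)=k(G)^\top F_ty,\qquad u^*(G)=k(G)^\top K^+y.\tag{4}$$

We assume $h\|K\|\le1$. The lemmas below use only that $L\ge1$ and that all nonzero eigenvalues of $K$ are at least $1/L$. Let $V$ be the range of $K$.

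**Lemma B.1 (Invariant subspace).** *For every $w$, the vector $\phi(w)$ and the columns of $J(w)$ lie in $V$. Moreover, if $k=\mathbb E[Jg]$ for a square-integrable vector field $g$, then $k^\top K^+k\le\mathbb E\|g\|^2$.*

*Proof.* If $K\alpha=0$, then $\mathbb E\|J^\top\alpha\|^2=0$. The Lipschitz function $\alpha^\top\phi$ thus has zero gradient almost everywhere. It vanishes at $0$, so it vanishes identically. Hence $\phi(w)\in V$. Since $\sigma'(0)=1/2$, for all $w$ and $v$ we have
$$J(w)v=\lim_{s\to0}\frac{\phi(w+sv)-\phi(w-sv)}{2s}\in V.$$
Finally, Cauchy–Schwarz gives $(\alpha^\top k)^2\le\alpha^\top K\alpha\cdot\mathbb E\|g\|^2$ for every $\alpha$. Take $\alpha=K^+k$. ∎

In particular, $k(G)^\top K^+k(G)\le1$. Projecting $y$ onto $V$ changes nothing in (4), so we assume $y\in V$. Then $z_t\in V$ for all $t$.

**Lemma B.2 (Square-root gain).** *For $v\in V$,*
$$h\sum_{j\ge0}\|(I-hK)^jv\|\le\sqrt{L\,v^\top K^+v}\le L\|v\|.$$

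*Proof.* We have $\|(I-hK)^jv\|^2\le(1-h/L)^j\,v^\top(I-hK)^jv$. Take square roots, apply Cauchy–Schwarz to the sum over $j$, and evaluate the two geometric series. ∎

### B.2 Gradient descent dynamics

Let $\tilde g_{G,r,t}$ be the average of $g_G$ along the segment from $w_r(t)$ to $w_r(t+1)$. Define
$$k_t(G)=\frac1m\sum_rJ(w_r(t))\,\tilde g_{G,r,t},$$
and let $K_t$ have rows $k_t(G_i)^\top/\sqrt n$. Integrating along these segments gives the exact identities
$$u_{t+1}(G)-u_t(G)=h\,k_t(G)^\top z_t,\qquad z_{t+1}=(I-hK_t)z_t.\tag{5}$$
Define the accumulated errors and the initialization term by
$$\mathcal E_t(G)=h\sum_{j<t}(k_j(G)-k(G))^\top z_j,\qquad \boldsymbol{\mathcal E}_t=h\sum_{j<t}(K_j-K)z_j,$$
$$Z_t(G)=u_0(G)-k(G)^\top F_t\mathbf u_0.$$
The term $Z_t$ does not depend on the labels. It changes sign when all the $a_r$ do, so its distribution is symmetric.

**Lemma B.3 (Error decomposition).** *For every input $G$ and every $t$,*
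$$u_t(G)-\bar u_t(G)-Z_t(G)=\mathcal E_t(G)-h\sum_{j<t}k(G)^\top(I-hK)^{t-1-j}\boldsymbol{\mathcal E}_j.$$

*Proof.* Put $\beta_t=h\sum_{j<t}z_j$. By (5),
$$u_t(G)=u_0(G)+k(G)^\top\beta_t+\mathcal E_t(G),\qquad z_t=y-\mathbf u_0-K\beta_t-\boldsymbol{\mathcal E}_t.$$
Thus $\beta_{t+1}=(I-hK)\beta_t+h(y-\mathbf u_0-\boldsymbol{\mathcal E}_t)$. Solve this recursion and substitute into the first identity. ∎

### B.3 Upper bounding kernel perturbation

**Lemma B.4 (Linearization).** *There is a constant $c_0>0$ with the following property. Given two inputs and a number $b\in(0,1]$, suppose that*
$$y^\top K^+y\le b^2L,\qquad \kappa\sqrt\ell\le b,\qquad \rho bL^2\le c_0.$$
*Then, with probability at least $1-\delta/2$, the following hold for both inputs $G$ and all $t,r$:*

1. *$\|w_r(t)-w_r(0)\|\le C\rho bL$ and $\|K_t-K\|\le C\rho bL$;*
2. *$h\sum_{j\ge0}\|z_j-(I-hK)^jy\|\le CL(\kappa\sqrt\ell+\rho b^2L^2)$;*
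3. *$\|\boldsymbol{\mathcal E}_t\|+|\mathcal E_t(G)|\le C\rho b^2L^2$;*
4. *$|u_t(G)-\bar u_t(G)-Z_t(G)|\le C\rho b^2L^{5/2}$.*

*If $\kappa\sqrt{d+\ell}\le b$, they hold for all inputs simultaneously.*

*Proof.* Each $a_r\phi_G(w_r(0))$ is centered with subgaussian norm $O(1)$. By Lemma A.1, $\|\mathbf u_0\|\le C_1\kappa\sqrt\ell$ with probability at least $1-\delta/10$. Put $A=2(1+C_1)bL$ and $\omega=\rho A$.

*Concentration.* For $G=\{x_l\}$, define
$$p_G=\frac1m\sum_r\sum_l\|x_l\|\,\mathbf 1\{|w_r(0)^\top x_l|\le\omega\|x_l\|\},\qquad \hat k(G)=\frac1m\sum_rJ(w_r(0))g_G(w_r(0)).$$
Then $\mathbb Ep_G\le\omega$. Suppose all neurons are within $\omega$ of their initial values at times $t$ and $t+1$. Only the gates counted by these indicators can have changed. So the $i$th entry of $k_t(G)-\hat k(G)$ has magnitude at most $(p_G+p_{G_i})/\sqrt n$. Consequently
$$\|k_t(G)-k(G)\|\le\Delta(G):=\|\hat k(G)-k(G)\|+p_G+\Big(\frac1n\sum_ip_{G_i}^2\Big)^{1/2},$$
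and $\|K_t-K\|\le(\frac1n\sum_i\Delta(G_i)^2)^{1/2}$.

Both upper bounds depend only on the initialization. By Lemma A.1, their $L^\ell$ norms are at most $2\omega+C\sqrt{\ell/m}$. Also $\sqrt{\ell/m}=\rho\kappa\sqrt\ell\le\omega$. Outside a further event of probability $3\delta/10$, the bound for $K_t$ and the bounds for the two inputs are therefore at most $\Delta:=C\omega$.

For all inputs at once, use Lemma A.2(2). A slab is an intersection of two half-spaces, and a product of two gates is an average of indicators of such intersections. Hence $\|\sup_G\Delta(G)\|_{L^\ell}\le2\omega+C\sqrt{(d+\ell)/m}\le C\omega$ under the stronger hypothesis.

*Induction.* Choose $c_0$ so that $L\Delta\le1/2$. Suppose $h\sum_{j<t}\|z_j\|\le A$, which is true for $t=0$. By (4), all neurons stay within $\omega$ of their initial values through time $t$. Thus $\|K_j-K\|\le\Delta$ for $j<t$. By (5),
$$z_j-(I-hK)^jy=-(I-hK)^j\mathbf u_0-h\sum_{i<j}(I-hK)^{j-1-i}(K_i-K)z_i.$$
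Here $(K_i-K)z_i\in V$, since $z_i,z_{i+1}\in V$. Lemma B.2 gives
$$h\sum_{j\le t}\|z_j-(I-hK)^jy\|\le L\|\mathbf u_0\|+L\Delta A,\qquad h\sum_{j\ge0}\|(I-hK)^jy\|\le bL.$$
It follows that $h\sum_{j\le t}\|z_j\|\le(1+C_1)bL+A/2=A$. This closes the induction and proves statements 1 and 2.

Both errors in statement 3 are at most $\Delta A$. By Lemmas B.1–B.3, the quantity in statement 4 is at most $(1+\sqrt L)\Delta A$. ∎

### B.4 Upper bounding initialization perturbation

**Lemma B.5.** *If $m\ge L^2\ell$, then for each input $G$,*
$$\big\|\sup_t|Z_t(G)|\big\|_{L^\ell}\le C\kappa\sqrt{D\ell}.$$
*Moreover, $\|\sup_{t,G}|Z_t(G)|\|_{L^\ell}\le C\kappa\sqrt{d+D\ell}$.*

*Proof.* The quantity $Z_t(G)$ is additive over the vectors of $G$ and positively homogeneous. For the supremum over $G$ it thus suffices to consider single unit vectors.

By Lemma A.1(3), $\|u_0(G)\|_{L^\ell}\le C\kappa\sqrt\ell$. The variable $a_r(\sigma(w_r^\top x)-\sigma(w_r^\top x'))$ is symmetric and bounded in magnitude by $|w_r^\top(x-x')|$. So Lemma A.2(1) gives $\|\sup_G|u_0(G)|\|_{L^\ell}\le C\kappa\sqrt{d+\ell}$. It remains to bound $k(G)^\top F_t\mathbf u_0$.

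*Removing time.* Let $P_j$ project onto the top $j$ eigenvectors of $K$, for $0\le j\le\dim V$. The function $s\mapsto1-(1-hs)^t$ is nondecreasing on $[0,1/h]$ and takes values in $[0,1]$. Hence $I-(I-hK)^t$ is a convex combination of the $P_j$. It follows that
$$|k(G)^\top F_t\mathbf u_0|\le\|\mathbf u_0\|_{\mathcal A}:=\sup_{\alpha\in\mathcal A}|\alpha^\top\mathbf u_0|,\qquad \mathcal A=\{K^+P_jk(G)\}.$$
In $\mathcal A$ the index $j$ varies, and in the uniform case so does the unit vector $G$. Every $\alpha\in\mathcal A$ lies in $V$ and satisfies $\alpha^\top K\alpha\le1$. Write
$$\frac{\mathbf u_0}\kappa=\Big(\frac1{\sqrt m}\sum_ra_r\Big)\mathbb E\phi+X,\qquad X=\frac1{\sqrt m}\sum_ra_r\big(\phi(w_r(0))-\mathbb E\phi\big).$$

*The mean.* First, $|\alpha^\top\mathbb E\phi|\le\|\alpha\|\le\sqrt L$. Next, let $Q$ project onto the span of the training features. Homogeneity gives $\phi(w)=J(w)Qw$, so
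$$|\alpha^\top\mathbb E\phi|^2\le\alpha^\top K\alpha\cdot\mathbb E\|Qw\|^2\le\min\{d,nN\}.$$
Thus $\|\mathbb E\phi\|_{\mathcal A}\le\sqrt D$, and the first term contributes at most $C\sqrt{D\ell}$ in $L^\ell$.

*The centered part.* Condition on the signs and apply Lemma A.3 with $\Psi=\|\cdot\|_{\mathcal A}^\ell$. Given the initial weights, the vector $F'(W)W'$ is centered Gaussian with covariance
$$\hat K=\frac1m\sum_rJ(w_r(0))J(w_r(0))^\top.$$
By Lemma B.1, $\hat K$ vanishes on $V^\perp$. Hence $\hat K\preceq(1+L\|\hat K-K\|)K$. By Lemma A.1, $\|\hat K-K\|$ has $L^\ell$ norm at most $C\sqrt{\ell/m}\le C/L$. Increasing a Gaussian covariance increases the expectation of a convex function. Therefore
$$\big\|\,\|X\|_{\mathcal A}\big\|_{L^\ell}\le C\,\big\|\sup|\langle P_j\xi_G,\Gamma\rangle|\big\|_{L^\ell},\qquad \xi_G=(K^+)^{1/2}k(G),\quad\Gamma\sim\mathcal N(0,I_n).$$

For fixed $G$ and $i\le j$, we have $\|P_j\xi_G-P_i\xi_G\|^2=\|P_j\xi_G\|^2-\|P_i\xi_G\|^2$. These squared norms lie in $[0,1]$. So $\{P_j\xi_G\}_j$ has an $\varepsilon$-net of size at most $1+\varepsilon^{-2}$. For unit vectors $x,x'$, Lemma B.1 gives
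$$\|\xi_x-\xi_{x'}\|^2\le\mathbb E\|g_x-g_{x'}\|^2\le2\|x-x'\|^2+\tfrac2\pi\angle(x,x')\le5\|x-x'\|.$$
So $\{P_j\xi_x\}_{j,x}$ has an $\varepsilon$-net of size at most $(C/\varepsilon)^{2d+2}$. Lemma A.2(1) bounds the centered part by $C\sqrt\ell$ for fixed $G$, and by $C\sqrt{d+\ell}$ in the uniform case. ∎

### B.5 Main result

*Proof of Theorem 4.1.* The hypotheses give $y^\top K^+y\le L$, $\kappa\sqrt\ell\le1$, $\rho L^2\le c_0$ and $m\ge L^2\ell$. Apply Lemma B.4 with $b=1$, Lemma B.5 and Lemma A.1(1). With probability at least $1-\delta$,
$$\sup_t|u_t(G)-\bar u_t(G)|\le C\kappa\sqrt{D\ell}+C\rho L^{5/2}\le\epsilon/2.$$
The uniform parts of the same lemmas give the statement for all test graphs. Finally, by Cauchy–Schwarz and Lemma B.1,
$$|\bar u_T(G)-u^*(G)|=|k(G)^\top K^+(I-hK)^Ty|\le\sqrt L\,e^{-hT/L}.$$
Since $h/L=\eta\kappa^2\Lambda_0$, this is at most $\epsilon/2$ for the stated $T$. ∎

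## C Lower Bounds

### C.1 Constructing training sets

We keep $S=1$ and write $\lambda=\Lambda_0$, so that $L=n/\lambda$.

**Realizing inputs.** Use the graph in which each node is its own only neighbor. Splitting a vector into equal parts changes neither $\phi_G$ nor $g_G$. Since $\lfloor N/q\rfloor/N\ge1/(2q-1)$, any family of $q\le N$ vectors of norm at most $1/(2q-1)$ can be realized by $N$ features of norm at most $1/N$.

**Padding.** A *core* is a training set of $n'<n$ graphs whose kernel matrix is at least $\lambda I$. Add $n-n'$ graphs $\{\sqrt{2\lambda}\,e_j\}$ with label $0$, each on a fresh coordinate. The resulting matrix is block diagonal, with smallest eigenvalue exactly $\lambda$. The fresh coordinates evolve separately from the others. Padding therefore does not affect predictions on inputs orthogonal to them.

We may thus apply (2) to any core that leaves $n-n'$ coordinates free. All quantities from Section B will refer to the core. In particular, $h=\eta\kappa^2n'\le1$ and $\|K\|\le1$.

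### C.2 The wedge example

**Definition C.1.** Let $n'$ be even, and let $s_1,\dots,s_{n'}\in\{\pm1\}$ sum to zero. Given $\theta>0$ with $n'\theta\le1/18$, put
$$\gamma=\sqrt{2n'\theta},\qquad x_\pm=\tfrac14(e_1\pm\theta e_2),\qquad G_i=\{x_{s_i},\ \gamma e_{i+2}\},\qquad Y_i=b\,s_i.$$
The test inputs are $\pm x_\circ$, where $x_\circ=\sum_is_ie_{i+2}/\sqrt{n'}$. For a function $f$ of the input, write $f^\circ=f(x_\circ)-f(-x_\circ)$.

Both vectors of $G_i$ have norm at most $1/3$, so these inputs are realizable. Let $v=(s_i)_i/\sqrt{n'}$, so that $y=bv$. The private features contribute $\theta I$ to $K$. By (3),
$$K\succeq\theta I,\qquad Kv=\mu v,\qquad \mu=\theta+\frac{\theta^2}{32}+\frac{(1-\theta^2)\arctan\theta}{32\pi}\in[\theta,2\theta].$$
Since $g_{x_\circ}-g_{-x_\circ}=x_\circ$, we also have
$$k^\circ=\mathbb E[J]\,x_\circ=\sqrt{\theta/2}\;v.\tag{6}$$
Put $\nu_j=(1-h\mu)^j$ and $\chi=\rho/\theta^2$.

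**Lemma C.2 (Prediction bias).** *There are constants $0<c_1\le\min\{c_0,1/36\}$, $c_2>0$ and $C_2$ with the following property. If $b=1$ and $\theta,\kappa,\chi\le c_1$, then with probability at least $0.9$,*
$$u_T^\circ-\bar u_T^\circ-Z_T^\circ\ge c_2\,\rho\,\theta^{-5/2}\qquad\text{for all $T$ with }h\theta T\ge C_2.$$

*Proof.* Put $\tau=\theta+\kappa+\chi$. Apply Lemma B.4 to the inputs $\pm x_\circ$, with $1/\theta$ in place of $L$ and with $\delta=1/10$. With probability at least $0.95$,
$$\|w_r(j)-w_r(0)\|+\|K_j-K\|\le\frac{C\rho}\theta,\qquad h\sum_j\|z_j-\nu_jv\|\le\frac{C\tau}\theta,\qquad \|\boldsymbol{\mathcal E}_j\|+|\mathcal E_j^\circ|\le C\chi.\tag{7}$$
In particular,
$$v^\top\boldsymbol{\mathcal E}_t\le h\sum_{j<t}\nu_j\,v^\top(K_j-K)v+C\tau\chi.\tag{8}$$

*Step 1: reduction to time spent in the wedge.* Let $\sigma'_\pm=\sigma'(w^\top x_\pm)$ and $\iota(w)=\sigma'_+-\sigma'_-$. The function $\iota$ vanishes outside the wedge
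$$\Omega=\{w:|w^{(1)}|\le\theta|w^{(2)}|\},$$
and $\mathbb E\iota^2=\Pr[\Omega]$. Direct calculation gives
$$J(w)^\top v=\frac{\iota(w)}8e_1+\frac\theta8(\sigma'_++\sigma'_-)e_2+\frac\gamma{n'}\sum_is_i\,\sigma'(w^{(i+2)})\,e_{i+2}.\tag{9}$$
The number $v^\top K_jv$ is an average over neurons. Each neuron contributes the inner product of (9) at $w_r(j)$ with the mean of (9) along the $j$th step.

The coordinates other than the first give products of two gates, with total coefficient $\theta^2/16+\gamma^2/n'\le3\theta$. The average of each product differs from its population value by at most the initial sampling error plus the fraction of neurons initially within $C\rho/\theta$ of either hyperplane. This bound does not depend on $j$. Its mean is at most $C\rho/\theta$, because $m^{-1/2}=\rho\kappa$. Apply Markov's inequality to the weighted sum of these bounds. With probability at least $0.99$, these coordinates contribute at most $C\rho$ to $v^\top(K_j-K)v$, for all $j$.

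In the first coordinate, neuron $r$ contributes at most $|\iota(w_r(j))|/64$. Define
$$O_r(t)=h\sum_{j<t}\nu_j|\iota(w_r(j))|,\qquad M_t=h\sum_{j<t}\nu_j.$$
Then $O_r(t)\le M_t\le1/\theta$. Since $\rho M_t\le\theta\chi$, inequality (8) yields
$$v^\top\boldsymbol{\mathcal E}_t\le\frac1{64}\Big(\frac1m\sum_rO_r(t)-M_t\Pr[\Omega]\Big)+C\tau\chi.\tag{10}$$

*Step 2: few neurons enter the wedge.* By (4), (7) and (9), there is a deterministic $\zeta=C\tau\rho/\theta$ such that, for all $r$ and $t$,
$$\Big|w_r^{(1)}(t)-w_r^{(1)}(0)-\frac{\rho a_r}8\,h\sum_{j<t}\nu_j\,\iota(w_r(j))\Big|\le\zeta,\qquad |w_r^{(2)}(t)-w_r^{(2)}(0)|\le\zeta.\tag{11}$$
Let $\Omega'=\{|w^{(1)}|\le\theta|w^{(2)}|+2\zeta\}$. By (11) and induction on $t$, a neuron starting outside $\Omega'$ never enters $\Omega$. It therefore has $O_r(t)=0$. Also $\Pr[\Omega']\le\Pr[\Omega]+2\zeta$.

*Step 3: more neurons leave the wedge.* Put $\omega=\rho/(100\theta)$. Call neuron $r$ *outgoing* if
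$$a_r=1,\qquad 1\le w_r^{(2)}(0)\le2,\qquad -\omega\le w_r^{(1)}(0)-\theta w_r^{(2)}(0)\le0.$$
Since $\omega\le\theta$, an outgoing neuron starts in $\Omega$. Each neuron is outgoing with probability at least $c\rho/\theta$.

For small $c_1$ we have $\zeta<1$, so an outgoing neuron always has $w_r^{(2)}>0$. Hence $\iota(w_r(j))\ge0$, with equality whenever $w_r^{(1)}(j)>\theta w_r^{(2)}(j)$. By (11),
$$w_r^{(1)}(j)-\theta w_r^{(2)}(j)\ge-\omega-2\zeta+\frac\rho8O_r(j).$$
So $O_r$ stops growing once it exceeds $8(\omega+2\zeta)/\rho$. Its increments are at most $1$. For small $c_1$, this gives
$$O_r(t)\le\frac{8(\omega+2\zeta)}\rho+1\le\frac{0.08+C\tau}\theta\le\frac{0.1}\theta.$$
On the other hand, if $h\theta t\ge1$, then $M_t=(1-\nu_t)/\mu\ge0.3/\theta$.

By Chebyshev's inequality, with probability at least $0.99$, the fraction of outgoing neurons and the fraction starting in $\Omega'$ are both within $C/\sqrt m\le C\tau\rho$ of their means. For $h\theta t\ge1$, the bracket in (10) is then at most
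$$\frac{2\zeta+C\tau\rho}\theta-\frac{0.2}\theta\Big(\frac{c\rho}\theta-C\tau\rho\Big)\le-c\chi+C\tau\chi.$$
Taking $c_1$ small, we conclude that
$$v^\top\boldsymbol{\mathcal E}_t\le-c\chi\qquad\text{whenever }h\theta t\ge1.\tag{12}$$

*Step 4: the test prediction.* Lemma B.3 and (6) give
$$u_T^\circ-\bar u_T^\circ-Z_T^\circ=\mathcal E_T^\circ-\sqrt{\theta/2}\;h\sum_{j<T}\nu_{T-1-j}\,v^\top\boldsymbol{\mathcal E}_j.$$
The weights $h\nu_{T-1-j}$ sum to $M_T\ge0.3/\theta$. Those with $h\theta j<1$ sum to at most $e^{2-C_2}/\theta$. Use (7) for these terms and (12) for the others. For large $C_2$, the right side is at least $c\chi/\sqrt\theta-C\chi$. For small $c_1$, this is at least $c_2\chi/\sqrt\theta=c_2\rho\theta^{-5/2}$.

The total failure probability is at most $0.07$. ∎

### C.3 Necessary conditions on the parameters

We now assume the hypotheses of Theorem 4.2. The universal upper bound on $\lambda$ and $\epsilon$ is chosen last. The first two claims show that (2) forces the network into the regime where Lemmas B.4 and C.2 apply.

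**Claim C.3.** *We have $\rho\le C\sqrt\lambda$.*

*Proof.* Take the core consisting of the graph $\{\gamma e_1\}$, with $\gamma=\sqrt{2\lambda}$ and label $1$. Test on $x=(e_2-e_1)/\sqrt2$. By (3), $u^*(x)=-1/(8\sqrt\lambda)$.

Here $0\le K_t\le1$, so (5) gives $|z_t|\le|z_0|$. The coordinate $w_r^{(2)}$ never moves. The coordinate $w_r^{(1)}$ moves by at most $\rho\gamma|z_0|$ per step and stops once it is negative. Thus $w_r^{(1)}(t)\ge\min\{w_r^{(1)}(0),-\rho\gamma|z_0|\}$.

Put $M=\frac1m\sum_r(|w_r^{(1)}(0)|+|w_r^{(2)}(0)|)$. Since $\kappa/\sqrt m=1/(\rho m)$,
$$|z_0|\le1+\gamma M/\rho,\qquad |u_T(x)|\le M/\rho+\gamma|z_0|\le1+2M/\rho.$$
By Markov's inequality, $M\le4$ with probability at least $1/2$. Hence (2) forces $1/(8\sqrt\lambda)\le2+8/\rho$. ∎

**Claim C.4.** *We have $m\ge\max\{m_0,\ell\}$ and $\kappa\sqrt\ell\le C\epsilon$.*

*Proof.* Take the empty core, and test on a coordinate vector $e_1$ not used for padding. Then $u^*(e_1)=0$ and
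$$u_T(e_1)=\frac1{\rho m}\sum_ra_r\sigma(w_r^{(1)}(0)).$$
Each summand is an equal mixture of $0$ and a standard Gaussian. Conditioning on all but one summand shows that the sum has magnitude above $1/4$ with probability at least $0.4$. So (2) gives $m\ge1/(4\rho\epsilon)$, which exceeds $m_0$ by Claim C.3.

Lemma A.4 and (2) now give $\kappa\sqrt{\min\{m,\ell\}}\le C\epsilon$. Since $\kappa\sqrt m=1/\rho\ge1>C\epsilon$, the minimum is $\ell$. ∎

**Claim C.5.** *We have $\rho L^{5/2}\le C\epsilon$.*

*Proof.* Put $\theta=\max\{2/L,\sqrt{\rho/c_1}\}$. Then $\chi\le c_1$, and Claims C.3 and C.4 give $\theta,\kappa\le c_1$.

Let $n'$ be the least positive even integer with $n'\theta\ge\lambda$. Since $\lambda/\theta\le n/2$ and $n\ge3$, we have $n'\le n-1$. Also $n'\theta\le\max\{2\theta,2\lambda\}\le1/18$. So Definition C.1 gives a core, which uses $n+2$ coordinates after padding.

Put $B=\rho\theta^{-5/2}$ and $U=\sqrt{\theta/2}\,\nu_T/\mu$. By (6), labels of size $b$ give $(u^*)^\circ-\bar u_T^\circ=bU$. We use two label sizes, to rule out a choice of $T$ for which incomplete convergence cancels the bias.

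First let $b$ be a small constant. By Claim C.4, Lemma B.4 applies with $\delta=1/10$ and with $1/\theta$ in place of $L$. Its conclusion fails with probability at most $0.05$. The guarantee (2) fails at one of $\pm x_\circ$ with probability at most $0.2$. The event $Z_T^\circ\le0$ has probability at least $1/2$. On an outcome where all three hold, $-2\epsilon\le-bU+Cb^2B$. Therefore
$$U\le2\epsilon/b+CbB.\tag{13}$$
Since $h\mu\le1/2$ and $\sqrt\theta B=\chi\le1$, it follows that
$$e^{-4h\theta T}\le\nu_T\le3\sqrt\theta\,U\le6\epsilon/b+3Cb.$$
Fix $b$ so that $Cb\le c_2/2$ and $3Cb\le\frac12e^{-4C_2}$. For small $\epsilon$, we obtain $h\theta T\ge C_2$.

Now take labels of size $1$. With positive probability, the conclusion of Lemma C.2 holds, both test errors are at most $\epsilon$, and $Z_T^\circ\ge0$. Together with (13), this gives
$$c_2B\le2\epsilon+U\le2\epsilon+2\epsilon/b+c_2B/2.$$
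Thus $B\le C\epsilon$. If $\theta=\sqrt{\rho/c_1}$, then $B=c_1/\sqrt\theta\ge c_1$, which is impossible for small $\epsilon$. Hence $\theta=2/L$, and the claim follows. ∎

**Claim C.6.** *We have $\eta\kappa^2\lambda T\ge c\log(L/\epsilon)$ and $\kappa\sqrt{D\ell}\le C\epsilon$.*

*Proof.* Put $n'=n-1$ and
$$q=\min\Big\{\Big\lfloor\frac{d-1}{n'}\Big\rfloor,\ N,\ \Big\lfloor\frac1{8\lambda}\Big\rfloor\Big\},\qquad p=n'q,\qquad\gamma=\sqrt{2\lambda/q}.$$
Then $cD\le p\le d-1$ and $\gamma\le1/(2q)$. Divide $\gamma e_1,\dots,\gamma e_p$ among $n'$ graphs, with $q$ vectors each, and label every graph $1$. This core has kernel matrix $\lambda I$.

Test on $x=-p^{-1/2}\sum_{j\le p}e_j$. Put $\vartheta=\arccos(p^{-1/2})\in[\pi/4,\pi/2]$ and $\nu=(1-\eta\kappa^2\lambda)^T$. By (3), $\mathsf K(x,G_i)/\lambda=-\vartheta/(\pi\gamma\sqrt p)$. Hence
$$|u^*(x)|=\frac\vartheta\pi\sqrt{\frac{n'}{2\lambda}}\ge c\sqrt L,\qquad \bar u_T(x)=(1-\nu)u^*(x),$$
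$$Z_T(x)=\frac\kappa{\sqrt m}\sum_ra_r\psi(w_r(0)),\qquad \psi(w)=\sigma(w^\top x)+\frac{(1-\nu)\vartheta}{\pi\sqrt p}\sum_{j\le p}\sigma(w^{(j)}).$$

By Claims C.4 and C.5, Lemma B.4 applies with $b=1$ and has error at most $C\epsilon$. Combining it with (2),
$$\Pr\big[|Z_T(x)-\nu u^*(x)|\le C\epsilon\big]\ge1-3\delta/2>1/2.$$
Since $Z_T(x)$ is symmetric, this forces $\nu|u^*(x)|\le C\epsilon$. Thus $e^{-2\eta\kappa^2\lambda T}\le\nu\le C\epsilon/\sqrt L$, which proves the first assertion.

It also follows that $|Z_T(x)|\le C\epsilon$ with probability at least $1-3\delta/2$. As $\nu\le1/2$, we have $\mathbb E\psi\ge c\sqrt p$, while $\|\psi\|_{L^3}\le C\sqrt p$. Take $m_0$ in Claim C.4 large enough for this moment ratio as well. Lemma A.4 and $m\ge\ell$ give $|Z_T(x)|\ge c\kappa\sqrt{p\ell}$ with probability at least $2\delta$. The two events intersect, so $\kappa\sqrt{p\ell}\le C\epsilon$. ∎

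### C.4 Main result

*Proof of Theorem 4.2.* Claims C.5 and C.6 are the three asserted inequalities for $S=1$. They imply
$$m=\frac1{\kappa^2\rho^2}\ge\frac{c\,D\ell L^5}{\epsilon^4}.$$

Suppose finally that the guarantee holds for all test graphs simultaneously. Take the empty core. For every unit vector $x$ supported on the $d-n$ unused coordinates, $u^*(\pm x)=0$ and
$$u_T(x)-u_T(-x)=\kappa\,\Gamma^\top x.$$
Here $\Gamma\sim\mathcal N(0,I_{d-n})$ is the restriction of $m^{-1/2}\sum_ra_rw_r(0)$ to these coordinates. Thus $\kappa\|\Gamma\|\le2\epsilon$ with probability at least $0.9$, and so $\kappa\sqrt{d-n}\le C\epsilon$. Under the hypotheses of the theorem $D\ge n$, so Claim C.6 gives $\kappa\sqrt{d+D\ell}\le C\epsilon$. Together with Claim C.5, this proves the bound for all test graphs. ∎
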